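# The Price of Fast Critical Values in Kernel-Based Change-Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kernel scans are calibrated either by random permutations, whose cost grows like the reciprocal of the significance level, or by fast approximations. We study how accurate a fast calibration of the GKCP scan of Song and Chen can be at small levels, in the worst case over kernel matrices. Suppose that the scan omits a fraction $\varepsilon\le 1/4$ of the sequence at each end, and let $\kappa(\varepsilon)=(1-2\varepsilon)/[2\varepsilon(1-\varepsilon)\log\{(1-\varepsilon)/\varepsilon\}]$. Assuming the small-set expansion hypothesis and P $\ne$ NP, no polynomial-time rule gives valid critical values that are always within a fixed factor smaller than $\kappa(\varepsilon)^2$ of the exact ones. This factor is 10.35 for the default $\varepsilon=0.05$. We construct a semidefinite rule that attains $(1+o(1))\kappa(\varepsilon)^2$ as $\varepsilon\to0$, for every kernel matrix, when the length $n$ is large and the level is below $n^{-C(\varepsilon)}$. We also show, without any complexity assumption, that no fixed number of permutation moments yields a bounded factor.

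**Index Terms**—Kernel methods; Scan statistics; Permutation null distribution; Computational lower bounds; Semidefinite programming; Large deviations.

## I. Introduction

Long sequences of images, networks and other high-dimensional objects are now routinely screened for changes in distribution. Given independent observations $y_1,\dots,y_n$, the task is to test
$$H_0:\ y_1,\dots,y_n\text{ have a common distribution}$$
against a change after an unknown time, or against a change confined to an unknown interval. Nonparametric scans for this task have been built from distances [1], similarity graphs [2] and kernels [3], [4]. When many sequences are screened, each test must be run at a very small level. Random permutations then become expensive, since level $e^{-L}$ requires about $e^L$ of them.

### A. Fast calibration methods and their limitations

Song and Chen [4] introduced the kernel scan GKCP, building on their two-sample test [5], and asked how to evaluate its permutation tail quickly. They replaced its quadratic component by weighted statistics $Z_{W,r}$, which have Gaussian limits under two regularity conditions. They then approximated the tails from second and third moments. The same strategy has since been applied to aggregated kernels [6]. Other calibrations use the kernel spectrum [7] or concentration inequalities for permuted quadratic forms [8], [9]. None of these comes with a bound, uniform over kernel matrices and small levels, on the ratio between its threshold and the exact one.

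The closest results concern other problems. For quadratic forms in independent symmetric signs, Latała [10] determined all moments up to universal constants. Grothendieck's inequality [11] makes his expression computable up to a further constant. Upper tail bounds with sharp constants or for sparse variables appear in [12], [13].

On the side of lower bounds, the small-set expansion hypothesis [14], [15] implies that certifying sub-Gaussian moments is hard [16]. It also fixes, up to constants, the approximation ratio $\varepsilon\log(1/\varepsilon)$ for the densest subgraph on $\varepsilon n$ vertices [17]. These works do not treat permutation quantiles or identify a leading constant for them.

### B. Our contribution

We identify the optimal worst-case accuracy of polynomial-time critical values for GKCP at small levels, under the small-set expansion hypothesis. The answer is determined up to a universal constant for every $\varepsilon\le1/4$, and with its leading constant as $\varepsilon\to0$. The matching rule needs no complexity assumption and no regularity condition on the kernel matrix. We also give explicit matrices on which moment corrections of any fixed order err by an unbounded factor.

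Both lower bounds extend to $Z_{W,r}$ under the regularity conditions of [4]. They concern levels that tend to zero, and do not contradict the accuracy at level 0.05 reported there.

Section II describes the scans. Section III gives the lower bounds, and Section IV gives the matching rule. Section V discusses what remains open. All proofs are in the Supplements.

## II. Scan statistics and critical values

We write $\mathsf{pr}$ for probability under a uniformly random reordering of the observations. Throughout, $\varepsilon\in(0,1/4]$ is fixed, $n_0=\lceil\varepsilon n\rceil$, and $\|\cdot\|$ is the Euclidean norm. Put
$$\kappa=\kappa(\varepsilon)=\frac{1-2\varepsilon}{2\varepsilon(1-\varepsilon)\log\{(1-\varepsilon)/\varepsilon\}}.$$
As $\varepsilon\to0$, we have $\kappa\sim1/\{2\varepsilon\log(1/\varepsilon)\}$.

### A. The single change-point alternative

Let $K=(k_{ij})$ be the symmetric kernel matrix. Let $\alpha(t)$ and $\beta(t)$ be the averages of $k_{ij}$, $i\ne j$, over the first $t$ and the last $n-t$ observations. The statistic $\mathrm{GKCP}(t)$ is the squared Mahalanobis distance of $(\alpha(t),\beta(t))$ from its permutation mean. For fixed $r>0$ with $r\ne1$, the statistic $Z_{W,r}(t)$ is the standardized version of $r(t-1)\alpha(t)+(n-t-1)\beta(t)$.

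Let $\bar k$ be the mean off-diagonal entry. For $i\ne j$, write
$$k_{ij}=\bar k+\tilde u_i+\tilde u_j+\tilde a_{ij},\qquad \tilde u_i=\frac1{n-2}\sum_{j\ne i}(k_{ij}-\bar k),$$
and set $\tilde a_{ii}=0$. Then $\tilde u$ and every row of $\tilde A=(\tilde a_{ij})$ sum to zero. We assume $\tilde u\ne0$ and $\tilde A\ne0$, as otherwise GKCP is undefined. Set
$$u=\frac{\tilde u}{\|\tilde u\|},\qquad A=(a_{ij})=\frac{\tilde A}{\sqrt2\|\tilde A\|_F},\qquad \rho=\frac{\|\tilde A\|_F}{n\|\tilde u\|}.$$
For a set $S$ of observations and $p\in(0,1)$, put $\zeta=(1_S-p\mathbf 1)/\sqrt{p(1-p)}$. The first part of the next lemma restates the decomposition in [4], [5].

**Lemma 1.** *Let $S$ consist of the observations in the first $t$ positions, and let $p=t/n$. Then $\mathrm{GKCP}(t)=Z_D^2+Z_W^2$, where*
$$Z_D=\sqrt{1-1/n}\;u^T\zeta,\qquad Z_W=c_{n,t}\,\zeta^TA\zeta,$$
*and $c_{n,t}\to1$ uniformly for $n_0\le t\le n-n_0$. If $\rho\to0$, then uniformly in this range*
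$$Z_{W,r}=(\pm1+o(1))Z_D+(1+o(1))\rho\,\psi(p)Z_W,\qquad \psi(p)=\frac{r(1-p)+p}{|r-1|\sqrt{2p(1-p)}}. \tag{1}$$

Replacing $k_{ij}$ by $c+\tau k_{ij}$ with $\tau>0$ changes none of these statistics. The next lemma therefore shows that the default Gaussian kernel already produces every possible scan.

**Lemma 2.** *Let $K$ be any symmetric array, $k_{\rm med}$ a median off-diagonal entry, and $c\in(0,1)$. If $\tau n\max_{i\ne j}|k_{ij}-k_{\rm med}|$ is small enough in terms of $c$, there are points $y_i\in\mathbb R^{n-1}$ with*
$$e^{-\|y_i-y_j\|^2/2}=c+\tau(k_{ij}-k_{\rm med}),\qquad i\ne j.$$
*For $c=e^{-1/2}$, the unit bandwidth is a median interpoint distance.*

Both lemmas are proved in Supplement A. Define
$$M=\max_{n_0\le t\le n-n_0}\mathrm{GKCP}(t)^{1/2},\qquad q(L)=\min\{b:\mathsf{pr}(M>b)\le e^{-L}\}.$$
A *rule* maps $(K,L)$ to a threshold $b$. It has *factor $c$* on a class of inputs if
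$$q(L)\le b\le c\,q(L)$$
throughout that class. The first inequality is type I error control. On the scale of GKCP itself, the factor is $c^2$. In statements about running time, $K$ is rational and $L$ is an integer.

### B. The changed-interval alternative

For a changed interval, $S$ consists of the observations in $(t_1,t_2]$, and the maximum runs over $n_0\le t_2-t_1\le n-n_0$. We call a candidate interval or initial segment a *window*. The proofs use only that there are at most $n^2$ windows and that their sizes are exactly the integers in $[n_0,n-n_0]$. Every result below thus holds for both scans.

## III. Lower bounds for analytical approximations and fast rules

Let $\tilde k_{ij}=k_{ij}-\bar k$ and $\tilde k_{i\cdot}=\sum_{j\ne i}\tilde k_{ij}$. The Gaussian limits in [4] are obtained under the following conditions.

**Condition 1.** $\sum_i|\tilde k_{i\cdot}|^s=o\{(\sum_i\tilde k_{i\cdot}^2)^{s/2}\}$ for each integer $s>2$.

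**Condition 2.** $\sum_{i\ne j}\tilde k_{ij}^2=o(\sum_i\tilde k_{i\cdot}^2)$.

We have $\tilde k_{i\cdot}=(n-2)\tilde u_i$ and $\sum_{i\ne j}\tilde k_{ij}^2=2(n-2)\|\tilde u\|^2+\|\tilde A\|_F^2$. Hence both conditions hold when all $|\tilde u_i|$ are equal and $\rho\to0$. All our examples have these two properties.

### A. Moment corrections

**Theorem 1.** *Fix an integer $m\ge2$. There are pairs of $n\times n$ kernel matrices, with $n\to\infty$, and levels $e^{-L}$ with $L\asymp\log n$, such that:*

1. *both sequences satisfy Conditions 1 and 2;*
2. *within each pair, all joint central permutation moments of the process $(\alpha,\beta)$ agree up to order $m$;*
3. *their critical values satisfy $q_1(L)\ge cL^{1/m}q_2(L)$ for a constant $c>0$.*

*For the scan $\max Z_{W,r}$, the same pairs satisfy the last inequality with $L^{1/m}/\log L$ in place of $L^{1/m}$.*

The proof is in Supplement C.

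**Remark 1.** A rule based on these moments returns one threshold for both matrices. It either fails to control the level for the first or is too large by an unbounded factor for the second. Skewness correction is the case $m=3$.

### B. Polynomial-time rules

For a regular graph on $V$, let $\Phi(U)$ be the probability that one step of the random walk, started uniformly in $U\subset V$, leaves $U$.

**Small-set expansion hypothesis** [14], [15]. *For every $\eta>0$ there is $\delta>0$ for which it is NP-hard to distinguish the following cases.*

- *Yes: some set of $\delta|V|$ vertices has $\Phi\le\eta$.*
- *No: all sets of $\delta|V|$ vertices have $\Phi\ge1-\eta$.*

**Theorem 2.** *Assume this hypothesis and P $\ne$ NP. Fix $c<\kappa(\varepsilon)$ and an integer $a\ge3$. No deterministic polynomial-time rule has factor $c$. This holds already on a family of inputs that satisfies Conditions 1 and 2 and has $L\asymp n^{1/a}$. The same is true with $M$ replaced by $\max Z_{W,r}$.*

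The proof is in Supplement D. It also excludes bounded-error randomized rules if NP $\not\subset$ BPP. Table I evaluates the bound at the trimming fractions examined in [4].

**Table I. Lower bounds on the worst-case factor**

| $\varepsilon$ | 0.100 | 0.075 | 0.050 | 0.025 |
|---|---|---|---|---|
| $\kappa$, for $M$ and $\max Z_{W,r}$ | 2.02 | 2.44 | 3.22 | 5.32 |
| $\kappa^2$, for $\max\mathrm{GKCP}$ | 4.09 | 5.95 | 10.35 | 28.29 |

**Remark 2.** The kernel features in the construction are sums of a function over independently chosen vertices. A non-expanding set yields a sparse, Poisson-like feature, whose permutation tail has $\kappa$ times the Gaussian variance parameter. If no such set exists, every relevant feature obeys the Gaussian tail bound. Products of the vertex set are used in [14], [15], and averaging is used to create sub-Gaussian moments in [16]. Here an entropy calculation gives the exact constant.

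## IV. A new rule and its performance

Fix $\theta\in(0,1/10]$, and set
$$H=\lceil\log^2(1/\varepsilon)\rceil,\qquad L_*=\min\{L,\,n/(2\kappa)\}.$$
The main term of the rule is the value of a semidefinite program:
$$\Gamma=\min\Big\{2L_*\lambda+H\sum_iw_i:\ \lambda\ge0,\ w\ge0,\ -\Delta\preceq A\preceq\Delta,\ \Delta=\lambda I+\mathrm{diag}(w)\Big\}. \tag{2}$$
Taking $w=0$ gives $2L_*$ times the spectral norm. The weights allow a few influential observations to be charged separately.

Let $v_i=(\sum_ja_{ij}^2)^{1/2}$. We also use the following norm, familiar from moment estimates for random signs [10]:
$$\|y\|_*=\max\{x^Ty:\|x\|_\infty\le1,\ \|x\|^2\le L_*/2\}=\min_{y=y'+y''}\big\{\|y'\|_1+\sqrt{L_*/2}\,\|y''\|\big\}. \tag{3}$$
The two expressions agree by convex duality. The proposed threshold is
$$b=(1+12\theta)\,\kappa\,\{\Gamma+\theta\|u\|_*+\theta\|v\|_*\}. \tag{4}$$

**Theorem 3.** *There is a universal constant $C_0$ with the following properties.*

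1. *For each $\theta\in(0,1/10]$ there is $\varepsilon_0>0$ such that, for each $\varepsilon\le\varepsilon_0$, there is $C=C(\varepsilon,\theta)$ for which*
$$q(L)\le b\le(1+C_0\theta)\,\kappa(\varepsilon)\,q(L)$$
*holds for every $K$ whenever $n\ge C$ and $L\ge C\log n$. A threshold satisfying these inequalities is computable in polynomial time.*
2. *For each $\varepsilon\le1/4$ there are $C=C(\varepsilon)$ and a polynomial-time rule with factor $C_0\kappa(\varepsilon)$ on all inputs with $n\ge C$ and $L\ge C\log n$.*

The proof is in Supplement E.

**Remark 3.** The inputs in Theorem 2 lie in the range of Theorem 3. Under the assumptions of Theorem 2, the best polynomial-time factor for $\max\mathrm{GKCP}$ in this range is therefore
$$\frac{1+o(1)}{4\varepsilon^2\log^2(1/\varepsilon)}\qquad(\varepsilon\to0).$$

## V. Discussion and conclusion

Song and Chen observed that their approximations deteriorate as the scan approaches the ends of the sequence, and traced this to slow Gaussian convergence. At small levels there is also a computational obstruction. Under the small-set expansion hypothesis, every valid polynomial-time rule deteriorates near the ends, and the Kearns–Saul constant gives the optimal rate.

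The results are worst-case statements under the permutation null. Additional structure in the data may permit more accurate thresholds. The constants in Theorem 3 have not been optimized, so (4) shows what is attainable but is not yet a practical procedure. For a fixed $\varepsilon$, such as 0.05, it remains open whether the optimal factor equals the lower bound.

## Supplement A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Put $U=\tilde u^T1_S$ and $Q=1_S^T\tilde A1_S$. The zero-sum properties give
$$\alpha-\bar k=\frac{2U}t+\frac Q{t(t-1)},\qquad \beta-\bar k=-\frac{2U}{n-t}+\frac Q{(n-t)(n-t-1)}.$$
This linear map is invertible. Grouping terms by their number of distinct indices shows that $U$ and $Q$ are centered and uncorrelated, with
$$\mathsf{var}\,U=\frac{t(n-t)}{n(n-1)}\|\tilde u\|^2,\qquad \mathsf{var}\,Q=\frac{2t(t-1)(n-t)(n-t-1)}{n(n-1)(n-2)(n-3)}\|\tilde A\|_F^2.$$
Mahalanobis distance is invariant under invertible linear maps. The first claim follows, with $Z_D$ and $Z_W$ the standardized $U$ and $Q$.

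The centered version of $r(t-1)\alpha+(n-t-1)\beta$ is
$$2\{r-1+O(1/n)\}U+\{r/t+1/(n-t)\}Q.$$
The standard deviation of the second term is $(1+o(1))\rho\psi(p)$ times that of the first. This gives (1). ∎

*Proof of Lemma 2.* Set $D_{ii}=0$ and $D_{ij}=-2\log\{c+\tau(k_{ij}-k_{\rm med})\}$. For nonzero $x\perp\mathbf 1$,
$$x^TDx=\big\{2\log c+O(\tau n\max|k_{ij}-k_{\rm med}|)\big\}\|x\|^2<0.$$
With $\Pi=I-\mathbf 1\mathbf 1^T/n$, the matrix $-\Pi D\Pi/2$ is thus the Gram matrix of points in $\mathbb R^{n-1}$ with squared distances $D_{ij}$. A median squared distance is $-2\log c$. ∎

We may therefore construct arbitrary symmetric arrays below. In Theorem 1 we use the same $\tau$ for both matrices. In Theorem 2, rational choices of $c$ and $\tau$ give rational Gaussian kernel matrices in polynomial time.

## Supplement B. Comparison with independent sampling

Under $P_p$, each observation belongs to $S$ independently with probability $p$. Given $|S|=t$, the set is uniform. Since $P_{t/n}(|S|=t)\ge1/(n+1)$, any events $\mathcal E_t$ satisfy
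$$\mathsf{pr}(S\in\mathcal E_{|S|}\text{ for some window})\le n^4\max_{n_0\le t\le n-n_0}P_{t/n}(\mathcal E_t). \tag{5}$$

For $p\in[\varepsilon,1-\varepsilon]$, the $\zeta_i$ have mean zero and variance one, and $|\zeta_i|\le\varepsilon^{-1/2}$. The Kearns–Saul inequality [18], [19] states that $E_pe^{y\zeta_i}\le e^{\kappa(p)y^2/2}$ for all real $y$. Writing $s=\log\{(1-p)/p\}$ gives $\kappa(p)=\sinh(s)/s\le\kappa$. Hence
$$E_pe^{y\zeta_i}\le e^{\kappa y^2/2},\qquad P_p\big(|x^T\zeta|>\sqrt{4\kappa L}\,\|x\|\big)\le2e^{-2L}. \tag{6}$$

For a law $\nu$ of $S$, let $D_{1+\theta}(\nu)=\theta^{-1}\log E_p(d\nu/dP_p)^{1+\theta}$. This Rényi divergence is nondecreasing in $\theta$.

**Lemma 3.** *Fix $\theta\in(0,1/4]$ and $p\in[2\varepsilon,1/2]$. Suppose that $n$ and $L/\log n$ are large enough in terms of $\theta$ and $\varepsilon$, and that $L\le\theta^2pn/3$. Then $q(L)\ge1$. Moreover, $D_{1+\theta}(\nu)\le(1-\theta)L$ implies*
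$$\max\{|E_\nu u^T\zeta|,\ |E_\nu\zeta^TA\zeta|\}\le(1+2\theta)q(L).$$

*Proof.* Since $\mathrm{GKCP}(t)$ has mean 2 and is at most $2n^2$, we have $2\le q(L)^2+2n^2e^{-L}$. Thus $q(L)\ge1$.

By Chernoff's bound, $p'=|S|/n$ satisfies $|p'-p|\le\theta p$ outside an event of $P_p$-probability at most $2e^{-L}$. For such $p'$, the size $|S|$ is a window size and $p'(1-p')\le(1+\theta)p(1-p)$.

Let $\mathcal E$ be the event that $|u^T\zeta|$ or $|\zeta^TA\zeta|$ exceeds $(1+3\theta/2)q(L)$. Lemma 1 and the zero-sum properties give $P_p(\mathcal E)\le3e^{-L}$. By Hölder's inequality,
$$\nu(\mathcal E)\le\{P_p(\mathcal E)e^{D_{1+\theta}(\nu)}\}^{\theta/(1+\theta)}\le n^{-2}.$$
Both variables are bounded by $n/\varepsilon$, so $\mathcal E$ contributes at most $1/(\varepsilon n)$ to either mean. ∎

We mostly apply the lemma to the product law $\nu_x$ with density $\prod_i(1+x_i\zeta_i)$. It exists when $-\sqrt{p/(1-p)}\le x_i\le\sqrt{(1-p)/p}$ for all $i$, and it satisfies
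$$E_{\nu_x}\zeta=x,\qquad E_{\nu_x}\zeta^TA\zeta=x^TAx,\qquad D_2(\nu_x)=\sum_i\log(1+x_i^2). \tag{7}$$

## Supplement C. Proof of Theorem 1

Constants here may depend on $m$, $\varepsilon$ and $r$.

**Construction.** Let $h$ be a large integer. For polynomials $f$ of degree at most $m$, Lagrange interpolation gives
$$f(h)=\sum_{j=0}^mc_jf(j),\qquad c_j=(-1)^{m-j}\binom hj\binom{h-j-1}{m-j}.$$
Form two lists. The first starts with $h$ and contains $|c_j|$ copies of each $j$ with $c_j<0$. The second contains $c_j$ copies of each $j$ with $c_j>0$.

The lists have the same length $R$, with $\binom hm\le R\le2h^m$, and the same first $m$ power sums. Either list $(\lambda_1,\dots,\lambda_R)$ therefore has $\sum_l\lambda_l\le mR$ and $\sigma:=\|\lambda\|\in[1,m\sqrt R]$.

Let $L=C_1R$ for a large constant $C_1$. Index $n=2^{R+1}$ observations by $(x_0,\dots,x_R)\in\{\pm1\}^{R+1}$, and put
$$k(x,x')=\gamma(x_0+x_0')+\sum_{l=1}^R\lambda_lx_lx_l'.$$
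Let $e_l$ be the unit vector with entries $x_l/\sqrt n$. For $\gamma>0$, we have $u=e_0$ and
$$\tilde A=n\sum_{l=1}^R\lambda_le_le_l^T-\frac n{n-1}\Big(\sum_l\lambda_l\Big)\Pi.$$
Thus $\|\tilde A\|_F$ is the same for both lists and equals $(1+o(1))n\sigma$. Choose $\gamma$ so that $\rho=1/\log L$. Conditions 1 and 2 follow.

**Moments.** The permutation mean of a product of at most $m$ entries is a polynomial in $\lambda$ of degree at most $m$. It is symmetric, because permuting the coordinates $1,\dots,R$ only relabels the observations. It is therefore determined by the first $m$ power sums. This proves part 2.

**Critical values.** In each window, $\zeta\perp\mathbf 1$ and $\|\zeta\|^2=n$. Hence
$$Z_W=\frac{1+o(1)}{\sqrt2\sigma}\sum_{l=1}^R\lambda_l\Big\{(e_l^T\zeta)^2-\frac n{n-1}\Big\}. \tag{8}$$
The unit sphere of $\mathrm{span}(e_0,\dots,e_R)$ has a $1/2$-net of size at most $5^{R+1}$. By (6),
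$$P_p\Big(\sum_{l=0}^R(e_l^T\zeta)^2>32\kappa L\Big)\le5^{R+1}e^{-4L}\le e^{-2L}.$$
The second list has entries at most $m$. So (5) and (8) give $q_2(L)\le C(\sqrt L+L/\sigma)\le C'L/\sigma$.

For the first list, apply Lemma 3 with $L/2$ in place of $L$, $p=1/2$, $\theta=1/4$ and $\nu=\nu_x$, where $x=\sqrt L\,e_1/2$. This gives
$$q_1(L)\ge q_1(L/2)\ge chL/\sigma.$$
Since $h\ge(R/2)^{1/m}$, part 3 follows.

By (1), the upper bound for the second list also holds for $\max Z_{W,r}$. For the first list, $M\ge chL/\sigma$ with probability at least $e^{-L/2}$. By (5) and (6), all windows have $|Z_D|\le C\sqrt L$ outside an event of probability $e^{-L}$. By (8), $Z_W\ge-CR/\sigma$ always. So, with probability greater than $e^{-L}$, some window has both $Z_W\ge c'hL/\sigma$ and $|Z_D|\le C\sqrt L$. Since $\rho h\to\infty$, (1) gives $Z_{W,r}\ge c''\rho hL/\sigma$ in that window. ∎

## Supplement D. Proof of Theorem 2

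Choose $\theta\le1/10$ with $c(1+6\theta)<(1-2\theta)\kappa$. Next choose a small $s>0$ with $1/s$ an integer, and then a much smaller $\eta\le s$. Take $\delta$ from the hypothesis.

We have $\delta\le\eta$. Indeed, a random set of $\delta|V|$ vertices has mean expansion at most $1-\delta+o(1)$. If $\delta>\eta$, there would be no large No instances, and the problem would be in P.

Limits below are as $|V|\to\infty$.

### 1. An operator built from the graph

Let $G$ be the random-walk matrix, $k=\lceil s/\delta\rceil$ and $\Omega=V^k$. In this supplement, means, inner products and norms of functions on $V$ and $\Omega$ use the uniform probability measures. Define
$$(Tf)(\omega)=k^{-1/2}\sum_{j=1}^k\{f(\omega_j)-Ef\},\qquad B=TGT^*.$$
The adjoint of $T$ is
$$(T^*z)(x)=k^{-1/2}\sum_{j=1}^k\{E(z\mid\omega_j=x)-Ez\}.$$
Both $T$ and $G$ are contractions. Thus $B$ is a self-adjoint contraction of rank at most $|V|$, and $B\mathbf 1=0$. Its kernel is rational:
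$$B(\omega,\omega')=k^{-1}\sum_{j,l}\big(|V|G_{\omega_j\omega_l'}-1\big).$$

Put
$$\mu=1-(1-\delta)^k\in[1-e^{-s},2s],\qquad \ell=\mu(1-2\varepsilon)\log\frac{1-\varepsilon}\varepsilon.$$
Let $I_p(z)=\sup_y\{yz-\log E_pe^{y\zeta_1}\}$. This is the Kullback–Leibler divergence of Bernoulli$(p+z\sqrt{p(1-p)})$ from Bernoulli$(p)$.

**Lemma 4.** *In the Yes case, some $\Omega_0\subset\Omega$ of measure $\mu$ has $\langle1_{\Omega_0},B1_{\Omega_0}\rangle\ge(1-\theta)\mu$. In the No case, for all $p\in[\varepsilon,1-\varepsilon]$ and $z:\Omega\to\mathbb R$,*
$$EI_p(z)\le(1+2\theta)\ell\quad\Longrightarrow\quad|\langle z,Bz\rangle|\le2(1+5\theta)\ell.$$

*Proof.* In the Yes case, let $U$ be the non-expanding set, and let $\Omega_0$ consist of the tuples that meet $U$. Then $T^*1_{\Omega_0}=\sqrt k(1-\delta)^{k-1}(1_U-\delta)$. Therefore
$$\langle1_{\Omega_0},B1_{\Omega_0}\rangle\ge k\delta(1-4s)(1-\eta-\delta)\ge(1-\theta)\mu.$$

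Now consider the No case. Finiteness of $I_p(z)$ gives $|z|\le\varepsilon^{-1/2}$. By (6), $I_p(z)\ge z^2/(2\kappa)$. So $\|z\|^2\le3\kappa\ell=O(s)$, which is at most one. Put
$$h=T^*z,\qquad h_1=h\,1\{|h|\le s\sqrt k\},\qquad h_2=h-h_1.$$

The function $Th_1$ is a sum of independent centered terms bounded by $2s$. Their total variance is at most $\|h_1\|^2=O(s)$. For $|y|\le\varepsilon^{-1/2}$ and small $s$, it follows that
$$Ee^{yTh_1}\le\exp\big\{\tfrac12y^2\|h_1\|^2e^{2s/\sqrt\varepsilon}\big\}\le1+\tfrac12(1+\theta)y^2\|h_1\|^2.$$
Use the definition of $I_p$, then $\log x\le x-1$, and then the last bound with $y=\zeta_1$. This gives
$$\|h_1\|^2=\langle z,Th_1\rangle\le EI_p(z)+E\log E_pe^{\zeta_1Th_1}\le(1+2\theta)\ell+\tfrac12(1+\theta)\|h_1\|^2.$$
Hence $\|h_1\|^2\le2(1+4\theta)\ell$.

Next, $|h|\le2\sqrt{k/\varepsilon}$ and $E|h_2|\le\|h\|^2/(s\sqrt k)$. Put $f=h_2/(2\sqrt{k/\varepsilon})$. Both $|f|$ and $|Gf|$ take values in $[0,1]$ and have mean at most $\delta/s^2$. Each is thus a convex combination of indicators of sets of measure at most $\delta/s^2$.

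Every such set splits into at most $3/s^2$ pieces of measure at most $\delta/2$. Any two pieces lie in a common set $U$ of measure $\delta$, for which $\langle1_U,G1_U\rangle\le\eta\delta$. Since $G$ has nonnegative entries,
$$\|Gf\|^2\le\langle|Gf|,G|f|\rangle\le9\eta\delta/s^4,\qquad\text{so}\qquad\|Gh_2\|^2\le36\eta/(\varepsilon s^4).$$
Finally,
$$|\langle z,Bz\rangle|=|\langle h_1,Gh_1\rangle+\langle h+h_1,Gh_2\rangle|\le\|h_1\|^2+2\|Gh_2\|.$$
As $\ell$ is bounded below independently of $\eta$, the last term is at most $2\theta\ell$ for small $\eta$. ∎

### 2. The kernel matrix

Take $|V|$ observations of each type $\omega\in\Omega$. Call these $N=|V||\Omega|$ observations *active*. Add inactive observations until $n=2N^a$.

For active $i,j$ of different types $\omega,\omega'$, put $\tilde a_{ij}=B(\omega,\omega')$. For distinct $i,j$ of the same type $\omega$, put $\tilde a_{ij}=B(\omega,\omega)|V|/(|V|-1)$. All other entries are zero. Every row then sums to zero. If $\tilde A=0$, Lemma 4 excludes the Yes case, so assume $\tilde A\ne0$.

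Let $\tilde u$ have entries $\pm\gamma$, half of each sign, with rational $\gamma$ chosen so that $\rho\asymp|V|^{-1/4}$. The array $k_{ij}=\tilde u_i+\tilde u_j+\tilde a_{ij}$ is computable in polynomial time and satisfies Conditions 1 and 2. Take an integer $L=(1+\theta)\ell N+O(1)$.

In a window, let $z(\omega)$ be the average of $\zeta_i$ over type $\omega$. On the active observations, $\tilde A$ differs from the matrix of values $B(\omega,\omega')$ by a block-diagonal matrix. Its spectral norm is at most $2\max_\omega|B(\omega,\omega)|\le2|\Omega|$. Hence, uniformly over windows and permutations,
$$Z_W=\sigma\{\langle z,Bz\rangle+o(1)\},\qquad\sigma=\frac{N^2}{\sqrt2\|\tilde A\|_F}. \tag{9}$$

The rank bound gives $\|\tilde A\|_F\le2N\sqrt{|V|}$. As $N\ge|V|^2$, we get $\sigma\ge\sqrt{N|V|}/3$. By (5) and (6), outside an event of probability $o(e^{-L})$, all windows satisfy
$$|Z_D|\le\sqrt{4\kappa L}=o(\rho\sigma). \tag{10}$$

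### 3. The gap in critical values

For each $p$, there are at most $(|V|+1)^{|\Omega|}=e^{o(N)}$ profiles $z$. The standard bounds on binomial probabilities give, for each profile,
$$(|V|+1)^{-|\Omega|}e^{-NEI_p(z)}\le P_p(z)\le e^{-NEI_p(z)}. \tag{11}$$

In the No case, (5) and (11) show that all windows have $EI_p(z)\le(1+2\theta)\ell$, except with probability $o(e^{-L})$. Lemma 4, (9) and (10) yield
$$q(L)\le(1+6\theta)\,2\ell\sigma. \tag{12}$$

In the Yes case, fix a window of size $n_0$ and let $p=n_0/n$. Consider the event that it contains $\lfloor(1-\varepsilon)|V|\rfloor$ observations of each type in $\Omega_0$, and $\lfloor\varepsilon|V|\rfloor$ of every other type.

Since $N^2=o(n)$, each membership pattern of the active observations has $1+o(1)$ times its $P_p$-probability. By (11), the event has probability $e^{-(\ell+o(1))N}$, which exceeds $2e^{-L}$. On this event,
$$\langle z,Bz\rangle\ge(1-\theta)\mu\frac{(1-2\varepsilon)^2}{\varepsilon(1-\varepsilon)}+o(1)=(1-\theta)\,2\kappa\ell+o(1).$$
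Thus
$$q(L)\ge(1-2\theta)\kappa\cdot2\ell\sigma. \tag{13}$$
The quantity $\ell\sigma$ can be approximated in polynomial time. By the choice of $\theta$, a rule with factor $c$ would distinguish (12) from (13).

It remains to treat $Z_{W,r}$. The function $\psi$ is convex in $\log\{(1-p)/p\}$, so its maximum $\psi_*$ on $[\varepsilon,1-\varepsilon]$ is attained at an endpoint. Taking complements gives the same Yes event for a window of size $n-n_0$, with $z$ replaced by $-z$. By (1) and (10), both (12) and (13) hold for $\max Z_{W,r}$ with $\rho\psi_*\sigma$ in place of $\sigma$. ∎

## Supplement E. Proof of Theorem 3

Fix $\theta$. In Steps 1–3, $\varepsilon$ is small in terms of $\theta$, and then $n$ and $L/\log n$ are large in terms of both. We use repeatedly that $\varepsilon\kappa H\to\infty$ as $\varepsilon\to0$, while $H$ grows more slowly than any power of $1/\varepsilon$.

Let $(\lambda,w,\Delta)$ solve (2). Polarization and rescaling give
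$$|x^TAy|\le(x^T\Delta x)^{1/2}(y^T\Delta y)^{1/2}. \tag{14}$$

### 1. A tail bound

**Lemma 5.** *Let $A'$ be symmetric with zero diagonal and spectral norm at most $\Lambda$, and suppose $\|A'\|_F^2\le16HL\Lambda^2/\theta^2$. Then, for $p\in[\varepsilon,1-\varepsilon]$,*
$$P_p\{|\zeta^TA'\zeta|>(1+5\theta)\,2\kappa L\Lambda\}\le2e^{-(1+\theta)L}.$$

*Proof.* Put $\kappa'=(1+\theta)\kappa$ and $\gamma=\varepsilon^{\theta/20}$. We first show that
$$E_pe^{y\zeta_i}\le1-\gamma+\gamma e^{\kappa'y^2/2}\qquad(y\in\mathbb R). \tag{15}$$
Let $y_0=\frac12\sqrt\varepsilon\log(1/\varepsilon)$. For $|y|\le y_0$, Taylor's theorem bounds the left side by $1+y^2/(2\sqrt\varepsilon)\le1+\gamma\kappa'y^2/2$. For $|y|>y_0$, use (6) and the fact that $\theta\kappa y_0^2/2\sim(\theta/16)\log(1/\varepsilon)$, which exceeds $\log(1/\gamma)$.

The right side of (15) is the moment generating function of $\sqrt{\kappa'}\,\xi_ig_i$, where $\xi_i$ is Bernoulli$(\gamma)$ and $g_i$ is an independent standard normal variable. The quadratic form is affine in each coordinate. Replacing the $\zeta_i$ one at a time by these variables therefore cannot decrease its moment generating function. Such coordinatewise comparisons are standard; see, for example, [12].

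Let $A'_\xi=(\xi_i\xi_ja'_{ij})$ and $s=(1-\theta)/(2\kappa'\Lambda)$. We obtain
$$E_pe^{\pm s\zeta^TA'\zeta}\le E_\xi\det(I\mp2s\kappa'A'_\xi)^{-1/2}\le E_\xi\exp\frac{\|A'_\xi\|_F^2}{4\theta\Lambda^2}.$$
The second inequality uses $\mathrm{tr}\,A'_\xi=0$ and $-\log(1-y)-y\le y^2/(2\theta)$ for $|y|\le1-\theta$.

Let $c_i=\sum_j(a'_{ij})^2/\Lambda^2\in[0,1]$. Since $\|A'_\xi\|_F^2\le\Lambda^2\sum_i\xi_ic_i$, the last expectation is at most
$$\exp\Big\{\gamma e^{1/(4\theta)}\sum_ic_i\Big\}\le\exp\{16\gamma e^{1/(4\theta)}HL/\theta^2\}\le e^{\theta L}.$$
Apply Markov's inequality at $(1+2\theta)L/s$, which is at most $(1+5\theta)2\kappa L\Lambda$. ∎

### 2. Validity

Let $u=u'+u''$ and $v=v'+v''$ be optimal decompositions in (3).

First suppose $L\le n/(2\kappa)$, so that $L_*=L$. Work under $P_p$, and put
$$\Lambda=\frac{(1+\theta)\Gamma+\theta\|v\|_*}{2L},\qquad J=\Big\{i:\ w_i>\frac{\theta\Gamma}{2L}\ \text{ or }\ |v_i'|>\frac{H\|v\|_*}L\Big\}.$$
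Then $|J|\le3L/(\theta H)$. Write $\zeta_J$ for $\zeta$ with the coordinates outside $J$ set to zero. We split $\zeta^TA\zeta$ into three parts.

*The part within $J$.* Deterministically,
$$|\zeta_J^TA\zeta_J|\le\zeta_J^T\Delta\zeta_J\le\frac{\lambda|J|+\sum_iw_i}\varepsilon\le\frac{2\Gamma}{\theta\varepsilon H}\le\theta^2\kappa\Gamma.$$

*The part outside $J$.* For $i\notin J$, we have $\Delta_{ii}\le\Lambda$. The principal submatrix $A'$ on $J^c$ thus has spectral norm at most $\Lambda$. Moreover,
$$\|A'\|_F\le\|v''\|+\|v'_{J^c}\|\le2\sqrt{H/L}\,\|v\|_*\le4\sqrt{HL}\,\Lambda/\theta.$$
So Lemma 5 applies.

*The cross term.* By (14), $\|(A\zeta_J)_{J^c}\|^2\le\Lambda\theta^2\kappa\Gamma$. Condition on $\zeta_J$, and use (6) together with $\Gamma\le2L\Lambda$. Except with probability $2e^{-2L}$,
$$2|\zeta_{J^c}^TA\zeta_J|\le3\theta\cdot2\kappa L\Lambda.$$

For the linear statistic, except with probability $2e^{-2L}$,
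$$|u^T\zeta|\le\varepsilon^{-1/2}\|u'\|_1+\sqrt{4\kappa L_*}\,\|u''\|\le(\varepsilon^{-1/2}+\sqrt{8\kappa})\|u\|_*\le\theta\kappa\|u\|_*. \tag{16}$$
By (5), except with probability $6n^4e^{-(1+\theta)L}\le e^{-L}$, every window has
$$|Z_D|+|Z_W|\le\theta\kappa\|u\|_*+(1+10\theta)\,2\kappa L\Lambda\le b.$$
Hence $q(L)\le b$.

Now suppose $L>n/(2\kappa)$. Every window has $\|\zeta\|^2=n=2\kappa L_*$. Thus (16) holds deterministically, and
$$|\zeta^TA\zeta|\le\lambda n+\varepsilon^{-1}\sum_iw_i\le\kappa\Gamma.$$
So $M\le b$ for every permutation.

### 3. Comparison with the exact critical value

Since $q(L_*)\le q(L)$, we may assume $L=L_*$. Write $q=q(L)$. As $L\le n/(2\kappa)$, Lemma 3 applies with both $p=1/2$ and $p=\sqrt\varepsilon$.

*The two norms.* Take $p=1/2$. Every $x$ feasible in (3) has $D_2(\nu_x)\le L/2$. Hence $\|u\|_*\le2q$.

Now let $x\ge0$ attain $\|v\|_*$, and fix a set $F$ of indices. Under $\nu_\pm$, let the signs outside $F$ be uniform. Given these, let the signs in $F$ be independent with means $\pm x_i\,\mathrm{sign}(\sum_{j\notin F}a_{ij}\zeta_j)$. Both laws have $D_2\le L/2$. Lemma 3 gives
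$$3q\ge E_{\nu_+}\zeta^TA\zeta-E_{\nu_-}\zeta^TA\zeta=4\sum_{i\in F}x_i\,E_{1/2}\Big|\sum_{j\notin F}a_{ij}\zeta_j\Big|.$$
Khintchine's inequality states that $E_{1/2}|y^T\zeta|\ge\|y\|/\sqrt2$ [20]. For $v_i>0$, the inner expectation is therefore at least $\sum_{j\notin F}a_{ij}^2/(\sqrt2v_i)$. Averaging over a uniformly random $F$ gives $3q\ge x^Tv/\sqrt2$. Hence $\|v\|_*\le5q$.

*Vectors with small coordinates.* For $p=1/2$ and $\|x\|_\infty\le\theta$, Taylor's theorem gives
$$D_{1+\theta}(\nu_x)\le\frac{1+\theta}{2(1-\theta)}\|x\|^2.$$
This is at most $(1-\theta)L$ when $\|x\|^2\le2(1-3\theta)L$. Rescale an arbitrary $x$ to meet both constraints. Lemma 3 then yields
$$|x^TAx|\le(1+2\theta)\,q\,\Big\{\frac{\|x\|^2}{2(1-3\theta)L}+\frac{\|x\|_\infty^2}{\theta^2}\Big\}. \tag{17}$$

*Sparse vectors.* Suppose that $y$ has at most $2HL$ nonzero coordinates, $\|y\|_\infty\le H$ and $\|z\|_\infty\le2H$. We claim that
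$$|y^TAz|\le\theta q\,(1+\|z\|/\sqrt L). \tag{18}$$
Here we use the unbalanced windows of the scan. Take $p=\sqrt\varepsilon$. Let $|F|\le L/\{4\log(1/p)\}$ and $y_0=1_F/(2\sqrt p)$. Let $z_0\in[0,1]^n$ have $\|z_0\|^2\le L/4$.

Each of $y_0$, $z_0$ and $y_0+z_0$ defines a product law. In (7), each coordinate in $F$ contributes at most $\log(1/p)$, so all three laws have $D_2\le L/2$. Lemma 3 and polarization give $|y_0^TAz_0|\le3q$, that is,
$$|1_F^TAz_0|\le6\varepsilon^{1/4}q.$$

The support of $y$ splits into at most $5H^2$ sets of the permitted size. On each, $y/H$ is a difference of two convex combinations of indicators of subsets. Also, $z$ is $2H+2\|z\|/\sqrt L$ times a difference of two permitted vectors $z_0$. Therefore
$$|y^TAz|\le240H^4\varepsilon^{1/4}q\,(1+\|z\|/\sqrt L),$$
which proves (18) for small $\varepsilon$.

*Rounding the semidefinite program.* We use truncated Gaussian vectors, as in [11], [21]. Program (2) is strictly feasible. By duality, there are $X^+,X^-\succeq0$ whose sum $X$ satisfies
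$$\mathrm{tr}\,X\le2L,\qquad X_{ii}\le H,\qquad\Gamma=\mathrm{tr}\{A(X^+-X^-)\}.$$
Let $g^\pm\sim N(0,X^\pm)$. Obtain $x^\pm$ by setting to zero each coordinate with $|g_i^\pm|>H^{1/4}(X_{ii}^\pm)^{1/2}$. For large $H$, we have $E(g_i^\pm-x_i^\pm)^2\le\theta^2X_{ii}^\pm$.

Apply (14) to $g^\pm-x^\pm$ and $g^\pm+x^\pm$, and use the Cauchy–Schwarz inequality. Truncation changes the mean of the quadratic form by at most $2\theta\,\mathrm{tr}(\Delta X^\pm)$. Since $\mathrm{tr}(\Delta X)\le\Gamma$,
$$(1-2\theta)\Gamma\le\sum_\pm E|(x^\pm)^TAx^\pm|.$$

For either sign, split $x^\pm=x^\circ+y$, where $y$ keeps the coordinates with $X_{ii}>1/H$. There are at most $2HL$ of these. Moreover, $\|y\|_\infty\le H$ and $\|x^\circ\|_\infty\le H^{-1/4}\le\theta^2$. Write
$$(x^\pm)^TAx^\pm=(x^\circ)^TAx^\circ+y^TA(2x^\circ+y).$$
Bound the first term by (17). Bound the second by (18), using $\|2x^\circ+y\|\le2\|g^\pm\|$. Since $\sum_\pm E\|g^\pm\|^2\le2L$,
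$$(1-2\theta)\Gamma\le(1+2\theta)\,q\,\Big\{\frac1{1-3\theta}+2\theta^2\Big\}+8\theta q.$$
Thus $\Gamma\le(1+O(\theta))q$ with a universal implied constant. Together with the bounds on $\|u\|_*$ and $\|v\|_*$, this proves the inequalities in part 1.

### 4. Computation and general trimming

The maximum in (3) and the dual of (2) are convex programs over explicitly bounded sets with known interior points. Their values can be approximated in polynomial time. Since $q\ge1$, rounding $b$ upward by at most $\theta$ only changes $C_0$. This completes part 1.

For part 2, fix $\theta=1/10$ and the corresponding $\varepsilon_0$. Part 1 covers $\varepsilon\le\varepsilon_0$. For $\varepsilon\in(\varepsilon_0,1/4]$, use the threshold built for $\varepsilon_0$. It is valid because the scan now has fewer windows.

Lemma 3 still applies to this smaller scan with $p=1/2$. So (17) and the bounds on $\|u\|_*$ and $\|v\|_*$ hold with its critical value. Applying (17) directly to $x^\pm$, for which $\|x^\pm\|_\infty\le H$, gives $\Gamma=O(H^2q)$. Here $H$ and $\kappa(\varepsilon_0)$ are universal constants, and $\kappa(\varepsilon)\ge1$. Enlarging $C_0$ proves part 2. ∎
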